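\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\piu}{\pi_{\mathrm{u}}}

\title{Bisimulation Is Not Enough: An Exponential Lower Bound for RL\\ with an Exact Latent Model and Full Coverage}
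\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two properties are widely regarded as making Reinforcement Learning (RL) easy: the environment is simple to explore, and its states can be compressed into a small Markov model. We prove that the two together do not permit sample-efficient learning. In our setting, the learner knows a small tabular MDP and is given $N$ encoders, one of which is an exact bisimulation from the environment onto that MDP. Uniformly random actions cover the state distribution of every policy. The horizon, the numbers of latent states and actions, and the concentrability coefficient are all polylogarithmic in $N$. Nevertheless, every online algorithm needs $N/\operatorname{polylog}N$ episodes, which is essentially the cost of trying the encoders one at a time. The bound is exponential in a power of the horizon, and holds with two actions. It implies that completeness and low Bellman Eluder dimension of the correct representation do not suffice, even under full coverage. We complement it with an algorithm whose sample complexity is logarithmic in $N$ when the forward Markov property is replaced by a backward one, which holds whenever the discarded information is exogenous.
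\end{abstract}

\tableofcontents

\section{Introduction}

RL in a large state space is possible only if the problem has structure, and much of the theory of the last decade is a search for the weakest structure that suffices. Bellman rank \citep{jiang2017}, Bellman Eluder (BE) dimension \citep{jin2021} and bilinear classes \citep{du2021} cover most known tractable problems. \citet{xie2023} then showed that the algorithm \textsc{Golf} of \citet{jin2021} needs only \emph{coverability}, an intrinsic measure of how easy the environment is to explore, together with Bellman completeness.

These guarantees have a feature with no counterpart in supervised learning: they constrain the \emph{wrong} hypotheses. BE dimension restricts the Bellman residuals of all functions in the class, and completeness restricts the Bellman backups of all of them. In supervised learning, one good hypothesis among $N$ arbitrary ones can be found with about $\log N$ samples. One would hope for the same in RL, at least when exploration is not the obstacle.
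\begin{center}
\textbf{Is RL sample-efficient if the environment is easy to explore\\ and one candidate representation yields an exact small model of it?}
\end{center}

This hope underlies a large body of practice, in which an encoder is trained so that rewards and next latent states can be predicted from the current latent state \citep{gelada2019,zhang2021}. An encoder that does so exactly is called a \emph{bisimulation}. It is a much stronger form of knowledge than a realizable value function: it gives a correct model and a complete value class of small BE dimension.

We answer the question in the negative, and identify a different property that does suffice.
\begin{itemize}
\item We prove that selecting among $N$ encoders requires $N/\operatorname{polylog}N$ online episodes (Theorem~\ref{thm:main}). This holds although one encoder is an exact bisimulation, the latent MDP is known, and the uniform policy covers all policies. In terms of the horizon $H$, the bound is $2^{\Omega(H^{1/10})}$, with all other parameters polynomial in $H$.
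\item We deduce that completeness cannot be weakened, in the theory of BE dimension and coverability, to completeness of one among several candidate classes (Corollary~\ref{cor:main}). In particular, it cannot be weakened to realizability.
\item We give an algorithm that needs $\operatorname{poly}\cdot\log N$ episodes under the same coverage, if one encoder is \emph{backward sufficient} (Theorem~\ref{thm:upper}). This means that the law of the state given its code is the same under the target policy and the uniform policy. No Markov property of the code is needed.
\end{itemize}

The difficulty in the lower bound is that a wrong encoder must imitate an entire controlled Markov chain, conditionally on everything the learner has seen. Exponentially many encoders must do so at once, while coverage allows the environment to remember only $\cO(\log H)$ bits about the learner's actions. We achieve this with two devices: an exact cancellation (Lemma~\ref{lem:indist}), and a way of forgetting actions that leaves the transition law unchanged (Lemma~\ref{lem:merge}).

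\subsection{Related works}

\paragraph{RL with general function approximation.}
Under coverability, online RL is sample-efficient given completeness \citep{xie2023}, given realizable value functions and density ratios \citep{amortila2024a}, or given a realizable value class and a simulator that can return to visited states \citep{mhammedi2024}. These works leave open what is possible online with a weaker representation condition. \citet{amortila2024b} study rich observations over a general latent MDP. There the observation is conditionally independent of the past given the latent state, and hardness comes from large latent spaces. Our latent MDP is small and known, and the discarded information has dynamics of its own.

\paragraph{Lower bounds under coverage.}
These are the closest works. \citet{chen2019} conjectured that realizability and concentrability are insufficient for offline RL, and \citet{foster2022} proved it for datasets of independent transitions. \citet{jia2024} proved hardness of offline policy evaluation from whole trajectories. Neither argument applies to a learner who can run policies of its choice. \citet{krishnamurthy2025} and \citet{li2026} prove lower bounds for learners who have a policy class and an exploratory reset distribution, but no model. We borrow two ideas from this literature: Bellman errors can cancel between states that the learner cannot tell apart, and states can be made indistinguishable by naming them at random.

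\paragraph{State abstraction.}
Bisimulation is classical \citep{givan2003,li2006}, and \citet{chen2019} relate it to completeness. Online selection among Markov representations was studied by \citet{maillard2011}, with regret polynomial in the number of candidates. Logarithmic dependence is achievable in Block MDPs, where \citet{misra2020} distinguish forward from backward abstractions. \citet{efroni2022} introduced Block MDPs with exogenous noise.

\section{Preliminaries}

An episodic MDP is a tuple $\cM=(\cX,\cA,H,\Pr,r)$ with a countable state space, finitely many actions and a fixed initial state $x_1$. Rewards are deterministic and nonnegative, and sum to at most $1$ in each episode. Policies may be randomized and may depend on the history. We write $V^\pi$ for the expected total reward of $\pi$, $V^\star$ for its supremum, and $Q^\star_h$ for the optimal action-value functions. An \emph{online algorithm} runs episodes from $x_1$, choosing each action on the basis of all its observations so far, and then outputs a policy.

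\paragraph{Coverage}
Let $d^\pi_h$ be the law of $x_h$ under $\pi$. Let $\piu$ be the policy that acts uniformly at random, and put $\mu_h=d_h^{\piu}$.

\begin{definition}[Concentrability]
$C(\cM):=\sup_{\pi,h,x}d_h^\pi(x)/\mu_h(x)$, where $0/0=0$.
\end{definition}

Coverability asks only that some unknown distribution dominate all state-action distributions. It is at most $|\cA|\,C(\cM)$.

\subsection{Function approximation}

An \emph{encoder} is a sequence $\phi=\{\phi_h:\cX\to\cS\}_{h\in[H]}$, where $\cS$ is a finite set of latent states. The learner is given a finite class $\Phi$ of encoders.

\begin{definition}[Bisimulation]
Let $\cM^\circ=(\cS,\cA,H,\Pr^\circ,r^\circ)$ be an MDP with initial state $\phi_1(x_1)$. The encoder $\phi$ is a bisimulation from $\cM$ onto $\cM^\circ$ if, for all $h,x,a,s'$,
\[
r_h(x,a)=r_h^\circ(\phi_h(x),a),\qquad
\Pr_h\big(\phi_{h+1}^{-1}(s')\mid x,a\big)=\Pr_h^\circ\big(s'\mid\phi_h(x),a\big).
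\]
\end{definition}

\section{Exact Latent Models}

We study problems in which $C(\cM)$ is small and $\Phi$ contains a bisimulation onto a known small MDP. A learner who is told the right encoder needs no samples at all.

\subsection{Relations with known tractable classes of RL problems}

For an encoder $\phi$, let $\cF^\phi_h$ consist of all functions $(x,a)\mapsto g(\phi_h(x),a)$ with $g:\cS\times\cA\to[0,1]$. Recall that a class $\cF$ is \emph{realizable} if $Q_h^\star\in\cF_h$ for all $h$. It is \emph{complete} if the Bellman operator maps $\cF_{h+1}$ into $\cF_h$ for all $h$.

\begin{proposition}[the correct representation has low BE dimension]\label{prop:be}
Suppose that $\phi$ is a bisimulation and that rewards are paid only at step $H$. Then $\cF^\phi$ is realizable and complete. Its BE dimension with respect to Dirac distributions is at most $|\cS||\cA|$ at every scale.
\end{proposition}

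Thus the correct representation meets all the assumptions of \citet{jin2021}. If the other candidates were also complete, coverage would give sample complexity polynomial in $\log|\Phi|$ \citep{xie2023}. The same would hold with a simulator \citep{mhammedi2024}, or if $\mu_{h+1}$ dominated every individual transition law $\Pr_h(\cdot\mid x,a)$ \citep{xie2021}. Without coverage, a binary tree with one rewarding leaf makes the problem trivially hard. The remaining case is the one we consider: coverage, ordinary online access, and no assumption on the wrong candidates.

\section{The Lower Bound}

\subsection{Theoretical guarantees}

\begin{theorem}[Hardness of learning with a bisimulation]\label{thm:main}
There is an absolute constant $c$ such that the following holds for every sufficiently large integer $m$. There exist an MDP $\cM^\circ$ with $H=\cO(m^{10})$ and $|\cS|,|\cA|\le m^c$, a class $\Phi$ of $N=2^m$ encoders, and a finite family $\mathfrak M$ of MDPs with rewards only at step $H$, such that:
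\begin{enumerate}[label=(\alph*)]
\item for every $\cM\in\mathfrak M$, some $\phi\in\Phi$ is a bisimulation from $\cM$ onto $\cM^\circ$;
\item every $\cM\in\mathfrak M$ has $C(\cM)\le m^c$;
\item for every online algorithm that uses at most $N/(200m^9)$ episodes, there is $\cM\in\mathfrak M$ on which its output $\hat\pi$ satisfies $\E[V^\star-V^{\hat\pi}]\ge1/2$.
\end{enumerate}
The same holds with $|\cA|=2$ and $H=\cO(m^{10}\log m)$.
\end{theorem}

The algorithm may know $\cM^\circ$, $\Phi$ and $\mathfrak M$, and may use unlimited computation. The dependence on $N$ is optimal up to logarithmic factors. Indeed, one can compose an optimal latent policy with each encoder, run each resulting policy $\cO(\log N)$ times, and keep the best.

\begin{corollary}\label{cor:main}
In neither of the following settings can an online algorithm guarantee expected suboptimality below $1/2$ with a number of episodes polynomial in the listed quantities.
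\begin{enumerate}[label=(\roman*)]
\item The learner has $N$ value classes. One of them is realizable and complete, and has BE dimension at most $D$. The quantities are $H$, $|\cA|$, $C(\cM)$, $D$, $\log N$ and the log covering numbers of the classes.
\item The learner has a finite realizable class $\cF$. The quantities are $H$, $|\cA|$, $C(\cM)$ and $\log|\cF|$.
\end{enumerate}
\end{corollary}

Both statements also apply to offline learning from full trajectories of $\piu$, since an online learner can collect such data.

\subsection{Key ideas in proving Theorem~\ref{thm:main}}

We first build a reference MDP in which all $N$ encoders are wrong but appear to be right. We then repair one of them, chosen at random. Appendix~\ref{app:construction} gives the construction and Appendix~\ref{app:proof} the analysis.

\paragraph{Step 1: Design a latent game of many small bets.}
The latent state consists of a score and possibly a \emph{hint}. Playing the hinted action guarantees another hint. Otherwise a hint appears only by luck. After $m$ such steps the agent makes a $\pm1$ bet, which it can bias in its favor only if it holds a hint. There are $n=\operatorname{poly}(m)$ stages of this kind, and the reward requires a score near $n/2$.

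\paragraph{Step 2: Make the wrong encoders fail only when followed.}
Each encoder displays its own hints. It can regain a hint in two ways: by a hidden lucky event, or because the action happened to equal an undisplayed hint. Let $\nu$ count the lucky events in a stage. We let the outcome of the bet depend on the action with probability $(1-(-\theta)^\nu)/2$, where $\theta$ is the odds of the second way against the first. If a hint was regained even once, then $(-\theta)^\nu$ has conditional mean exactly zero, and the bet has the correct law. So an encoder can be caught only if it shows a hint throughout a stage, and the learner can arrange this for only $\cO(1)$ encoders at a time. Moreover, $\nu=0$ in almost all stages, so each score depends on very few of the learner's bets.

\paragraph{Step 3: Forget the bets.}
Different encoders depend on different bets. Together they would reveal all $n$ bets and make the concentrability $2^n$. We therefore repeatedly replace three remembered bits by one, and conceal each replacement in noise that the latent model adds to the score. The influence of the remembered bits on a score grows by a factor of $9/4$ per level, while the number of bets covered grows by a factor of $3$. Hence noise of total size about $mn^{3/4}\ll n$ suffices, and only $\cO(\log n)$ bits are ever remembered.

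\paragraph{Step 4: Repair one encoder.}
We add a signed correction to the transition law that makes encoder $i$ exactly Markov. The correction leads to states in which all encoders agree, and the uniform policy also reaches those states. It is proportional to $(-\theta)^\nu$, so by Step 2 it is invisible unless the learner follows encoder $i$.

\section{An Algorithm for Backward Sufficient Encoders}

A bisimulation says that the discarded information does not affect the future of the code. We now consider a condition in the opposite direction: given the code, the discarded information does not reveal which policy was played.

\begin{definition}[Backward sufficiency]
Let $\pi$ be a deterministic policy of the form $\pi_h(x)=\pi^\circ_h(\phi_h(x))$. The encoder $\phi$ is backward sufficient for $\pi$ if there are functions $w_h:\cS\to[0,\infty)$ such that $d^\pi_h(x)=w_h(\phi_h(x))\,\mu_h(x)$ for all $h,x$.
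\end{definition}

In an Exogenous Block MDP \citep{efroni2022}, the state is generated from a latent state and a noise process that evolves independently of the latent states and actions. The law of $x_h$ given the latent state is then the same for all policies that act through the latent state. So the true encoder is backward sufficient for an optimal policy.

Algorithm~\ref{alg} is policy search by dynamic programming \citep{bagnell2003}, with each step solved by aggregating sleeping experts \citep{freund1997}, as in multi-group learning \citep{tosh2022}.

\begin{algorithm}[t]
\caption{Policy search with sleeping experts $(\Phi,T,\eta)$}\label{alg}
\begin{algorithmic}[1]
\FOR{\textbf{step} $h=H,\dots,1$}
\STATE \textbf{Initialize} $\omega_e\gets1$ for all $e\in\Phi\times\cS\times\cA$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{Define} $\pi^t_h(a\mid x)\propto\sum_{\phi\in\Phi}\omega_{(\phi,\phi_h(x),a)}$.
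\STATE \textbf{Run} $\piu$ at steps $1,\dots,h$ and $\hat\pi$ afterwards. Put $q(a)=\one[a=a_h]\sum_{h'\ge h}r_{h'}$.
\STATE \textbf{Update} $\omega_e\gets\omega_e(1+\eta g^t_e)$ for each $e=(\phi,s,a)$, where
\[\textstyle g_e^t=\one[\phi_h(x_h)=s]\big(q(a)-\sum_{a'}\pi_h^t(a'\mid x_h)q(a')\big).\]
\ENDFOR
\STATE \textbf{Set} $\hat\pi_h=\frac1T\sum_t\pi_h^t$.
\ENDFOR
\STATE \textbf{Output} $\hat\pi$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:upper}
Suppose that $C(\cM)\le C$ and that some encoder in $\Phi$ is backward sufficient for $\pi$. For $\epsilon,\delta\in(0,1)$, let
\[
\iota=\log\frac{H|\Phi||\cS||\cA|}{\delta},\qquad
T=\left\lceil\frac{16H^2|\cS|^2|\cA|^2C^2\iota}{\epsilon^2}\right\rceil,\qquad \eta=\sqrt{\iota/T}.
\]
Then Algorithm~\ref{alg} uses $HT$ episodes, and $V^{\hat\pi}\ge V^\pi-\epsilon$ with probability at least $1-\delta$.
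\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:upper} separate two kinds of irrelevant information under the same coverage. If the information is exogenous, $N$ candidate encoders cost a factor of $\log N$. If it may respond to the actions and the latent state, they can cost a factor of nearly $N$, although it never affects the rewards or the latent dynamics.

\section{Conclusion}

An exact small Markov model and full coverage do not make RL sample-efficient. A general theory must therefore assume something more, for example about the wrong hypotheses or about the dynamics of the discarded information. Our results do not characterize the tractable problems. In particular, Theorem~\ref{thm:upper} relies on coverage by the uniform policy and does not address exploration. The polynomials in Theorem~\ref{thm:main} have large degrees, and we have not optimized them or the exponent of $H$.

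\begin{thebibliography}{99}\small
\bibitem[Ambainis et~al.(2008)]{ambainis2008} A.~Ambainis, D.~Leung, L.~Man\v{c}inska, and M.~Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937, 2008.
\bibitem[Amortila et~al.(2024a)]{amortila2024a} P.~Amortila, D.~Foster, N.~Jiang, A.~Sekhari, and T.~Xie. Harnessing density ratios for online reinforcement learning. \emph{ICLR}, 2024.
\bibitem[Amortila et~al.(2024b)]{amortila2024b} P.~Amortila, D.~Foster, N.~Jiang, A.~Krishnamurthy, and Z.~Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. \emph{NeurIPS}, 2024.
\bibitem[Bagnell et~al.(2003)]{bagnell2003} J.~A. Bagnell, S.~Kakade, A.~Ng, and J.~Schneider. Policy search by dynamic programming. \emph{NeurIPS}, 2003.
\bibitem[Chen and Jiang(2019)]{chen2019} J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.
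\bibitem[Du et~al.(2021)]{du2021} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. \emph{ICML}, 2021.
\bibitem[Efroni et~al.(2022)]{efroni2022} Y.~Efroni, D.~Misra, A.~Krishnamurthy, A.~Agarwal, and J.~Langford. Provably filtering exogenous distractors using multistep inverse dynamics. \emph{ICLR}, 2022.
\bibitem[Foster et~al.(2022)]{foster2022} D.~Foster, A.~Krishnamurthy, D.~Simchi-Levi, and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem[Freund et~al.(1997)]{freund1997} Y.~Freund, R.~Schapire, Y.~Singer, and M.~Warmuth. Using and combining predictors that specialize. \emph{STOC}, 1997.
\bibitem[Gelada et~al.(2019)]{gelada2019} C.~Gelada, S.~Kumar, J.~Buckman, O.~Nachum, and M.~Bellemare. DeepMDP: Learning continuous latent space models for representation learning. \emph{ICML}, 2019.
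\bibitem[Givan et~al.(2003)]{givan2003} R.~Givan, T.~Dean, and M.~Greig. Equivalence notions and model minimization in Markov decision processes. \emph{Artificial Intelligence}, 147, 2003.
\bibitem[Jia et~al.(2024)]{jia2024} Z.~Jia, A.~Rakhlin, A.~Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. \emph{COLT}, 2024.
\bibitem[Jiang et~al.(2017)]{jiang2017} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
\bibitem[Jin et~al.(2021)]{jin2021} C.~Jin, Q.~Liu, and S.~Miryoosefi. Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.
\bibitem[Krishnamurthy et~al.(2025)]{krishnamurthy2025} A.~Krishnamurthy, G.~Li, and A.~Sekhari. The role of environment access in agnostic reinforcement learning. \emph{COLT}, 2025.
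\bibitem[Li(2026)]{li2026} G.~Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
\bibitem[Li et~al.(2006)]{li2006} L.~Li, T.~Walsh, and M.~Littman. Towards a unified theory of state abstraction for MDPs. \emph{ISAIM}, 2006.
\bibitem[Maillard et~al.(2011)]{maillard2011} O.-A. Maillard, R.~Munos, and D.~Ryabko. Selecting the state-representation in reinforcement learning. \emph{NeurIPS}, 2011.
\bibitem[Mhammedi et~al.(2024)]{mhammedi2024} Z.~Mhammedi, D.~Foster, and A.~Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
\bibitem[Misra et~al.(2020)]{misra2020} D.~Misra, M.~Henaff, A.~Krishnamurthy, and J.~Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. \emph{ICML}, 2020.
\bibitem[Tosh and Hsu(2022)]{tosh2022} C.~Tosh and D.~Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. \emph{ICML}, 2022.
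\bibitem[Xie and Jiang(2021)]{xie2021} T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
\bibitem[Xie et~al.(2023)]{xie2023} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, and S.~Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem[Zhang et~al.(2021)]{zhang2021} A.~Zhang, R.~McAllister, R.~Calandra, Y.~Gal, and S.~Levine. Learning invariant representations for reinforcement learning without reconstruction. \emph{ICLR}, 2021.
\end{thebibliography}

\newpage
\appendix

\section{Construction of the Hard Instances}\label{app:construction}

Throughout, $m$ exceeds a sufficiently large absolute constant. Choose $n=3^d\in[m^9,3m^9)$ and a power of two $W\in[80n^3m,160n^3m)$. Set
\[
N=2^m,\quad p=\frac1{4nm},\quad \zeta=\frac1{10n},\quad \theta=\frac{1-p}{pW},\quad \lambda=\frac94,\quad \sigma_\ell=1200\,m\lambda^{\ell-1}\ \ (\ell\in[d]).
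\]
Since $\lambda\le3^{3/4}$ and $3/\lambda^2\le2/3$, we have
\begin{equation}\label{eq:params}
\theta\le\frac1{20n^2}=\frac{\zeta}{2n},\qquad \sigma_d\le1200\,mn^{3/4},\qquad \sum_{\ell=1}^d3^{d-\ell}\sigma_\ell^2\le3\sigma_d^2.
\end{equation}
Write $\rd(t)=\lfloor t+1/2\rfloor$ and $\logit(u)=\log\frac u{1-u}$. Let $\Lambda$ denote a standard logistic variable, that is, the logit of a uniform variable on $(0,1)$.

\subsection{The latent MDP}

The action set is $\cA=[W]$. A latent state is a pair $(z,c)$ with score $z\in\Z_n$ and hint $c\in[W]\cup\{\bot\}$. The initial state is $(0,\bot)$. Put $\chi(a)=(-1)^a$ for $a\in[W]$, and $\chi(\bot)=0$.

An episode consists of $n$ stages and a final step. Stage $t$ consists of the following steps.
\begin{enumerate}
\item One \emph{start step}. The hint becomes uniform on $[W]$, and the score is unchanged.
\item $m$ \emph{tracking steps}. The score is unchanged. Under action $a$, the next hint is a fresh uniform element of $[W]$ with probability
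\[
1\ \text{ if }c=a,\qquad p\ \text{ if }c\notin\{a,\bot\},\qquad p+(1-p)/W\ \text{ if }c=\bot.
\]
Otherwise the next hint is $\bot$.
\item One \emph{bet step}. With probability $\zeta$ there is a \emph{shuffle}, and the score becomes uniform on $\Z_n$. Otherwise it changes by a random sign with mean $\chi(a)\chi(c)/2$. The hint becomes $\bot$.
\item One \emph{noise step of level $\ell$} for each $\ell\ge1$ with $3^\ell\mid t$, in increasing order of $\ell$. The score changes by an independent copy of $\rd(\sigma_\ell\Lambda)$. The hint becomes $\bot$.
\end{enumerate}
The final step pays reward $1$ if the score, taken in $\{0,\dots,n-1\}$, lies in $[n/4,3n/4]$. We call such a score \emph{winning}. All other rewards are zero. This defines $\cM^\circ$. There are $3^{d-\ell}$ noise steps of level $\ell$, so $H=n(m+2)+(n+1)/2=\cO(m^{10})$.

\subsection{Merging three bits into one}

A \emph{table} is a function $v:\{\pm1\}\to\Z$. Its \emph{spread} is $|v|=|v(1)-v(-1)|$. A function $g:\{\pm1\}^3\to\{\pm1\}$ is \emph{balanced} if it takes each value four times.

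The first part of the next proof is the classical random access code based on majority with shared random signs \citep[see][]{ambainis2008}. That code reproduces a mean. We add a correction so that an entire distribution is reproduced.

\begin{lemma}[Merging]\label{lem:merge}
There are a random seed $\Gamma$ and balanced functions $g_\Gamma$ with the following property. Let $\sigma>0$, and let $v_1,v_2,v_3$ be tables with $Y:=\sum_k|v_k|\le\sigma/400$. Let $U$ be uniform on $(0,1)$ and independent of $\Gamma$. Then there is a table $v'$, determined by $(\sigma,v_1,v_2,v_3,\Gamma,U)$, such that:
\begin{enumerate}[label=(\alph*)]
\item for every $\beta\in\{\pm1\}^3$, the variable $v'(g_\Gamma(\beta))-\sum_kv_k(\beta_k)$ has the law of $\rd(\sigma\Lambda)$;
\item $|v'|\le\lambda Y+1$, and $|v'|=0$ if $Y=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability $8/9$, the seed is a uniform $G\in\{\pm1\}^3$, and $g_G(\beta)=\operatorname{sgn}\langle G,\beta\rangle$. With probability $1/9$, it is a uniform nonempty set $I\subseteq[3]$, and $g_I(\beta)=\prod_{k\in I}\beta_k$. All these functions are balanced.

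Write $\sum_kv_k(\beta_k)=\bar v+\langle y,\beta\rangle$, where $\|y\|_1=Y/2$. Let $f(u)=1/(4\sigma\cosh^2(u/2\sigma))$ be the density of $\sigma\Lambda$. Differentiation gives $|f'|\le f/\sigma$ and $|f''|\le f/\sigma^2$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
|f(u-t)-f(u)+tf'(u)|\le t^2f(u)/\sigma^2\qquad\text{for }|t|\le\sigma/2.
\end{equation}
We construct probability densities $f_{\Gamma,b}$, $b=\pm1$, such that
\begin{equation}\label{eq:mixture}
\E_\Gamma\big[f_{\Gamma,g_\Gamma(\beta)}(u)\big]=f(u-\langle y,\beta\rangle)\qquad\text{for all }\beta,u.
\end{equation}

\emph{Majority seeds.} Put $t_G=\frac94\langle y,G\rangle$ and $f_{G,b}(u)=f(u-bt_G)$. Then $|t_G|\le9Y/8$. Since $\E_G[g_G(\beta)G_k]=\beta_k/2$, we have $\frac89\E_G[g_G(\beta)t_G]=\langle y,\beta\rangle$. Therefore the terms of orders zero and one cancel in
\[
R_\beta(u):=f(u-\langle y,\beta\rangle)-\tfrac89\E_G\big[f_{G,g_G(\beta)}(u)\big]-\tfrac19f(u).
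\]
By \eqref{eq:taylor}, $|R_\beta|\le(\frac14+\frac98)Y^2f/\sigma^2\le2Y^2f/\sigma^2$. Also $\int R_\beta=0$.

\emph{Parity seeds.} Expand $R_\beta=\sum_{I\subseteq[3]}\hat R_I\prod_{k\in I}\beta_k$. Each $\hat R_I$ is a signed average of the $R_\beta$, so it obeys the same bound and has integral zero. For nonempty $I$, put
\[
f_{I,b}=f+9\hat R_\emptyset+63\,b\hat R_I.
\]
Then $|f_{I,b}/f-1|\le\varepsilon:=144Y^2/\sigma^2\le1/2$, so $f_{I,b}$ is a density. Each of the seven parity seeds has probability $1/63$. Their total contribution to the left side of \eqref{eq:mixture} is thus $f/9+R_\beta$, which proves \eqref{eq:mixture}.

\emph{The new table.} Let $q_{\Gamma,b}$ be the quantile function of $f_{\Gamma,b}$, and set
\[
v'(b)=\rd\big(\bar v+q_{\Gamma,b}(U)\big).
\]
Part (a) follows from \eqref{eq:mixture}, because $\bar v+\langle y,\beta\rangle$ is an integer.

For a majority seed, the two quantiles differ by $2|t_G|\le\lambda Y$. For a parity seed, both tails of $f_{I,b}$ at every point are within a factor $1\pm\varepsilon$ of those of $f$. The odds of the lower tail of $f$ at $u$ are $e^{u/\sigma}$, so
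\[
\big|q_{I,b}(U)-\sigma\logit(U)\big|\le\sigma\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon\sigma.
\]
The two quantiles therefore differ by at most $864Y^2/\sigma\le\lambda Y$. Rounding adds at most $1$, and adds nothing if $Y=0$. This proves (b).
\end{proof}

\subsection{The reference MDP $\cM_0$}

At each step, the completed bets are grouped into \emph{blocks} according to a fixed schedule. A bet step creates a block of level $0$. A noise step of level $\ell$ replaces the three blocks of level $\ell-1$ by one block of level $\ell$. There are never more than $2d+1$ blocks.

There are two kinds of states, and $N$ encoders $\phi^1,\dots,\phi^N$.
\begin{itemize}
\item A \emph{unanimous} state is a latent state $s\in\cS$. Every encoder outputs $s$.
\item A \emph{split} state contains a bit $\beta_B\in\{\pm1\}$ for each current block $B$. For each $j\in[N]$, it also contains a table $v_B^j$ for each block, a hint $c^j\in[W]\cup\{\bot\}$, and a counter $\nu^j\in\{0,\dots,m\}$. Encoder $j$ outputs $(z^j,c^j)$, where
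\[
z^j=\sum_Bv_B^j(\beta_B)\bmod n.
\]
\end{itemize}
The initial state is split, with no blocks, all hints $\bot$ and all counters zero. Unanimous states have the transitions and rewards of $\cM^\circ$, and remain unanimous. Split states give no reward in $\cM_0$. Their transitions under action $a$ are as follows, where all draws indexed by $j$ are independent.

\paragraph{Start step.} Each $c^j$ becomes uniform on $[W]$.

\paragraph{Tracking step.} Draw a \emph{flag} $F^j\sim\operatorname{Bernoulli}(p)$ and replace $\nu^j$ by $\min\{\nu^j+F^j,m\}$. Let $\tilde c^j=c^j$ if $c^j\ne\bot$, and otherwise draw $\tilde c^j$ uniformly from $[W]$. If $F^j=1$ or $a=\tilde c^j$, the next hint of $j$ is a fresh uniform element of $[W]$. Otherwise it is $\bot$.

\paragraph{Bet step.} With probability $\zeta$ there is a shuffle, and the next state is the unanimous state $(z,\bot)$ with $z$ uniform. Otherwise, create a block with bit $\chi(a)$. Define $\tilde c^j$ as above, and let
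\[
w^j=(-\theta)^{\nu^j}\in[-\theta,1].
\]
With probability $(1-w^j)/2$, the new table of $j$ is $v^j(b)=\chi(\tilde c^j)\,b$, which we call \emph{responsive}. Otherwise it is constant, with a uniformly random sign as its value. All hints become $\bot$ and all counters become zero.

\paragraph{Noise step of level $\ell$.} Draw one seed $\Gamma$, and replace the three bits $\beta$ of the merged blocks by $g_\Gamma(\beta)$. We say that $j$ \emph{overflows} if its three tables have total spread greater than $\sigma_\ell/400$. In that case its new table is zero. Otherwise its new table is given by Lemma~\ref{lem:merge}, with $\sigma=\sigma_\ell$, the common seed $\Gamma$ and a fresh variable $U^j$. All hints become $\bot$.

\medskip
Flags, seeds and the other auxiliary draws are not stored in the state.

\subsection{The repaired MDPs $\cM_i$}

For $i\in[N]$, the MDP $\cM_i$ differs from $\cM_0$ only at split states, in three ways.

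\paragraph{Rewards.} The final reward is $1$ if $z^i$ is winning.

\paragraph{Overflow.} At a noise step where $i$ overflows, the next state is unanimous, and is drawn from $\Pr_h^\circ(\cdot\mid(z^i,c^i),a)$.

\paragraph{Bets with a hint.} Consider a bet step with $c^i\ne\bot$, and write $w=w^i$. Define four laws for the next state:
\begin{itemize}
\item $\mathsf S$ is the law after a shuffle;
\item $\mathsf R$ is the transition of $\cM_0$ with no shuffle and the new table of $i$ forced to be responsive;
\item $\mathsf K$ is the same with that table forced to be constant, with a uniform sign;
\item $\mathsf J$ is the law of the unanimous state $(z^i+e,\bot)$, where $e$ is a sign with mean $\chi(a)\chi(c^i)/2$.
\end{itemize}
The transition of $\cM_0$ is the first line below. We define the transition of $\cM_i$ by the second:
\begin{align}
\mathsf P_0&=\zeta\mathsf S+(1-\zeta)\Big[\tfrac{1-w}2\mathsf R+\tfrac{1+w}2\mathsf K\Big],\label{eq:P0}\\
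\mathsf P_i&=\zeta\mathsf S+(1-\zeta)\Big[\tfrac{1-w}2\mathsf R+\tfrac{1-w}2\mathsf K+w\mathsf J\Big].\label{eq:Pi}
\end{align}
The coefficient $w$ may be negative. However, $\mathsf P_i$ has total mass one, and by \eqref{eq:params} it gives each unanimous state $(z,\bot)$ mass at least
\begin{equation}\label{eq:floor}
\zeta/n-\theta\ge\zeta/(2n).
\end{equation}
So $\mathsf P_i$ is a probability law.

\subsection{Hiding the counters}

Write a state as $(o,\nu)$, where $\nu\in\mathcal N:=\{0,\dots,m\}^N$ is the vector of counters, and the \emph{public part} $o$ is everything else. At unanimous states the counters are set to zero and are ignored.

Let $L=200HN^2$. Let $\tau_2,\dots,\tau_H$ be permutations of $\mathcal N\times[L]$, and let $\tau_1$ be the identity. The MDP $\cM_{i,\tau}$ runs $\cM_i$, and presents the state $(o,\nu)$ at step $h$ as
\[
x=\big(o,\ \tau_h(\nu,\rho)\big),
\]
where $\rho$ is a fresh uniform element of $[L]$ (and $\rho=1$ at the first step). We call the second component the \emph{name}. Since $\tau_h$ is a bijection, $x$ determines $(o,\nu)$, so this is an MDP. Its state space and initial state do not depend on $(i,\tau)$. The encoders read only $o$, so they do not depend on $(i,\tau)$ either. We take $\Phi=\{\phi^1,\dots,\phi^N\}$ and $\mathfrak M=\{\cM_{i,\tau}\}_{i,\tau}$.

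\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Bisimulation and the optimal value}

\begin{lemma}\label{lem:bisim}
The encoder $\phi^i$ is a bisimulation from $\cM_{i,\tau}$ onto $\cM^\circ$.
\end{lemma}

\begin{proof}
It suffices to check $\cM_i$. The claim holds by definition for rewards, unanimous states, start steps and tracking steps. At a noise step, it holds by definition if $i$ overflows, and by Lemma~\ref{lem:merge}(a) otherwise.

At a bet step with $c^i=\bot$ and no shuffle, $\chi(\tilde c^i)$ is a fresh uniform sign. So the score of $i$ changes by a uniform sign, whether or not its new table is responsive.

At a bet step with $c^i\ne\bot$, the score changes by $\chi(a)\chi(c^i)$ under $\mathsf R$, and by a uniform sign under $\mathsf K$. Hence $\frac12(\mathsf R+\mathsf K)$ and $\mathsf J$ have the same image under $\phi^i$. By \eqref{eq:Pi}, the image of $\mathsf P_i$ equals that of $\zeta\mathsf S+(1-\zeta)\mathsf J$ for every $w$. This is the latent transition.
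\end{proof}

\begin{lemma}\label{lem:tails}
Let $\Xi$ be a sum of independent variables, of which $3^{d-\ell}$ have the law of $\rd(\sigma_\ell\Lambda)$ for each $\ell\in[d]$. Let $\Xi'$ be a sum of $n$ martingale differences bounded by $2$. Then $\Pr(\max\{|\Xi|,|\Xi'|\}\ge n/16)\le2^{-m}$.
\end{lemma}

\begin{proof}
The variable $\rd(\sigma\Lambda)$ is symmetric, and its absolute value is at most $2\sigma|\Lambda|$. So for $0<t\sigma\le1/4$,
\[
\E e^{t\rd(\sigma\Lambda)}\le\E\cosh(2t\sigma\Lambda)=\frac{2\pi t\sigma}{\sin(2\pi t\sigma)}\le e^{8t^2\sigma^2}.
\]
Taking $t=1/(4\sigma_d)$ and using \eqref{eq:params} and $n\ge m^9$ gives
\[
\Pr(|\Xi|\ge n/16)\le2e^{3/2}e^{-n/(64\sigma_d)}\le2e^{3/2}e^{-m^{5/4}/76800}.
\]
Azuma's inequality gives $\Pr(|\Xi'|\ge n/16)\le2e^{-n/2048}$. The sum is at most $2^{-m}$ for large $m$.
\end{proof}

The latent policy that always plays its hint holds a hint at every bet. With probability at least $1-n\zeta=0.9$ there is no shuffle. Conditionally on this, the $n$ bets are independent signs with mean $1/2$. By Lemmas~\ref{lem:bisim} and~\ref{lem:tails}, every MDP in $\mathfrak M$ therefore has
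\begin{equation}\label{eq:vstar}
V^\star\ge0.9(1-2^{-m})\ge0.85.
\end{equation}

\subsection{Concentrability}

\begin{lemma}\label{lem:conc}
$C(\cM_{i,\tau})\le W^2$.
\end{lemma}

\begin{proof}
A policy in $\cM_{i,\tau}$ induces a randomized policy in $\cM_i$, and naming divides all state probabilities by $L$ at each step after the first. So it suffices to consider $\cM_i$.

\emph{Unanimous states.} None is reachable before the first bet. At a bet step, every state and action lead to each unanimous state $(z,\bot)$ with probability at least $\zeta/(2n)$, by \eqref{eq:floor} or by the shuffle alone. Noise steps preserve this lower bound, because they are doubly stochastic on scores. Under $\piu$, a start or tracking step produces each possible value of the hint with probability at least $p/W$. Thus every reachable unanimous state has probability at least $\zeta p/(2nW)\ge1/W^2$ under $\piu$.

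\emph{Split states.} Let $\bar d^\pi_h(y)$ be the probability, in $\cM_0$, of being at the split state $y$ at step $h$ with no earlier overflow of $i$. We show that
\begin{equation}\label{eq:chain}
d_h^\pi(y)\le2\bar d_h^\pi(y),\qquad
\bar d_h^\pi(y)\le2Wn^2\,\bar d_h^{\piu}(y),\qquad
\bar d_h^{\piu}(y)\le2d_h^{\piu}(y),
\end{equation}
where $d$ refers to $\cM_i$. This suffices, since $8n^2\le W$.

For the first inequality, note that a path to $y$ in $\cM_i$ visits only split states and has no overflow of $i$. By \eqref{eq:P0} and \eqref{eq:Pi}, each bet on such a path is at most $(1+\theta)/(1-\theta)\le1+3\theta$ times as likely as in $\cM_0$. The other transitions are identical, and $(1+3\theta)^n\le2$.

For the second inequality, generate $\cM_0$ from random variables $\omega$ drawn before the episode. These are the flags, shuffle variables, seeds, variables $U^j$, signs of constant tables, and uniform variables that decide responsiveness. They also include a uniform $\tilde c^j$ for every $j$ and every tracking or bet step. Whenever $j$ is to hold a hint at a step, we display the $\tilde c^j$ of that step. An undisplayed $\tilde c^j$ is independent of the history, so this gives the correct law under every policy.

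While the state is split, the counters, tables, shuffles and overflows are functions of $\omega$ alone. The hints are functions of $\omega$ and, after a tracking step, of the last action. So given $\omega$, the state at step $h$ is determined by the current bits $\beta$ and at most one tracking action. These have at most $2^{2d+1}W\le2Wn^2$ joint values. Under $\piu$ they are uniformly distributed given $\omega$, because the blocks use disjoint sets of bets and each $g_\Gamma$ is balanced. Hence any split state that some policy can reach given $\omega$ has conditional probability at least $1/(2Wn^2)$ under $\piu$. Averaging over $\omega$ proves the inequality.

For the third inequality, run $\piu$ in $\cM_0$ from the beginning of a stage through its bet, and condition on no shuffle. The resulting state is determined by the starting state, the new bit and the new tables. Let $E$ be the event that $i$ holds a hint at the bet, and let $E'$ be the event that its new table is constant. Then $\Pr(E)\le p+1/W\le2p$ and $\Pr(E')\ge(1-\theta)/2\ge1/3$, so $\Pr(E\mid E')\le6p$.

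Given $E'$, the resulting state is independent of $E$. Indeed, it depends only on the bet action, the variables of the other encoders, and the sign of the constant table of $i$. So deleting the paths in $E\cap E'$ leaves at least a fraction $1-6p$ of the probability of each resulting state. By \eqref{eq:P0} and \eqref{eq:Pi}, the remaining paths have the same probability in $\cM_i$. Noise steps without overflow of $i$, and the steps of an unfinished stage before its bet, are identical in the two MDPs. Therefore
\[
d_h^{\piu}(y)\ge(1-6p)^n\,\bar d_h^{\piu}(y)\ge\tfrac12\bar d_h^{\piu}(y).\qedhere
\]
\end{proof}

\subsection{Indistinguishability}

Call an algorithm \emph{public} if it sees only the public parts of the states and the rewards. An episode \emph{exposes} $i$ if one of the following happens at a split state:
\begin{enumerate}[label=(E\arabic*)]
\item a bet step is reached, and $i$ has held a hint at every step since the start step of that stage;
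\item a noise step is reached at which $i$ overflows;
\item the final step is reached and $z^i$ is winning.
\end{enumerate}
Each event is determined by the public history. Fix a public algorithm and a number of episodes. Let $\mathbb Q_i$ be the law of its transcript in $\cM_i$, for $0\le i\le N$.

\begin{lemma}[Exact cancellation]\label{lem:indist}
$\operatorname{TV}(\mathbb Q_i,\mathbb Q_0)\le\mathbb Q_0(\text{some episode exposes }i)$ for every $i\in[N]$.
\end{lemma}

\begin{proof}
We show that the next public observation has the same conditional law in $\cM_i$ and $\cM_0$ at every public history that has not exposed $i$. The two transcripts can then be coupled until the first exposure. By (E2) and (E3), we need only consider a bet step at a split state with $c^i\ne\bot$.

The counters are the sums of the flags of the current stage. The joint probability of these flags and the public history is a product of transition probabilities and action probabilities. The action probabilities do not involve the flags. Each flag occurs in exactly one transition factor, namely that of its own encoder and step. These factors are the same in the two MDPs. Hence, given the public history, the flags are independent and have the same law in both.

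Since (E1) has not occurred, the hint of $i$ changed from $\bot$ to an element of $[W]$ at some tracking step of this stage. The flag $F$ of $i$ at that step has conditional probabilities proportional to $p$ for $F=1$, and to $(1-p)/W$ for $F=0$. So
\[
\E\big[(-\theta)^F\mid\text{history}\big]=\frac{(1-p)/W-\theta p}{(1-p)/W+p}=0.
\]
By independence, $w^i=(-\theta)^{\nu^i}$ has mean zero given the history and $(\nu^j)_{j\ne i}$. Now \eqref{eq:P0} and \eqref{eq:Pi} give
\[
\mathsf P_i-\mathsf P_0=(1-\zeta)\,w^i\,(\mathsf J-\mathsf K),
\]
and neither $\mathsf J$ nor $\mathsf K$ depends on $\nu^i$. The conditional mean of this difference is therefore zero.
\end{proof}

\begin{lemma}[Few encoders are exposed]\label{lem:expose}
In $\cM_0$, under any policy, the expected number of indices exposed in one episode is at most $4n$.
\end{lemma}

\begin{proof}
\emph{(E1).} Fix a stage that begins at a split state. Let $Z_k$ count the encoders that have held a hint from its start step through its first $k$ tracking steps, so $Z_0=N$. Given the set of these encoders, their new hints are independent and uniform. Let $L_a$ be the number of those hints that equal $a$. Then
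\[
\E\big[\max_aL_a\mid Z_k\big]\le\Big(\E\Big[\sum_aL_a^2\Bigm|Z_k\Big]\Big)^{1/2}\le\sqrt{Z_k}+\frac{Z_k}{\sqrt W}.
\]
An encoder whose hint is not played keeps a hint with probability $p$. Since $\sqrt Z\le Z/4+1$ and $p+W^{-1/2}\le1/4$, we get $\E Z_{k+1}\le\E Z_k/2+1$ for any choice of actions. Hence $\E Z_m\le N2^{-m}+2=3$. Over all stages, (E1) exposes at most $3n$ indices in expectation.

\emph{(E2).} Fix $j$. A responsive table requires $\nu^j\ge1$, that is, at least one nonzero flag in the stage. This has probability at most $pm=1/(4n)$, independently across stages. So $j$ has more than $m$ responsive bets with probability at most $\binom nm(4n)^{-m}\le4^{-m}$.

Suppose that it has at most $m$. Put $\|v\|=|v|+\one[|v|>0]$. A responsive table has $\|v\|=3$, and a constant one has $\|v\|=0$. At a merge without overflow, Lemma~\ref{lem:merge}(b) gives
\[
\|v'\|\le\lambda\big(\|v_1\|+\|v_2\|+\|v_3\|\big),
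\]
because $\lambda Y+2\le\lambda(Y+1)$. By induction on $\ell$, a block of level $\ell$ that covers $q$ responsive bets has $\|v\|\le3q\lambda^\ell$. In the induction step, the three merged tables have total spread at most $3m\lambda^{\ell-1}=\sigma_\ell/400$, so there is no overflow.

\emph{(E3).} If $j$ does not overflow, its final score is congruent modulo $n$ to the sum of three terms: the responsive bets, the other bets, and the noise increments. The second term is a sum of $n$ martingale differences bounded by $1$. By Lemma~\ref{lem:merge}(a), each noise increment has its prescribed law given the past. After a shuffle or an overflow, extend these two sequences by zeros and by independent noise variables, respectively. Lemma~\ref{lem:tails} then applies to them.

Thus, outside an event of probability $4^{-m}+2^{-m}$, there is no overflow of $j$ and the sum has absolute value at most $m+n/8<n/4$. Such a score is not winning. The expected number of exposed indices is at most $3n+N(4^{-m}+2^{-m})\le4n$.
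\end{proof}

\subsection{Completing the proof}

Parts (a) and (b) follow from Lemmas~\ref{lem:bisim} and~\ref{lem:conc}, since $W$ and $|\cS|=n(W+1)$ are polynomial in $m$.

For (c), we may assume that the algorithm uses exactly $K=\lfloor N/(200m^9)\rfloor$ episodes. Then $K+1\le N/(40n)$. Append one episode in which it plays its output $\hat\pi$, and let $X\in\{0,1\}$ be the reward of that episode. Draw $i$ and the permutations $\tau_2,\dots,\tau_H$ uniformly and independently.

We first remove the names. Sample each $\tau_h$ lazily. When a name is needed, propose an independent uniform element of $\mathcal N\times[L]$. If neither this proposal nor the current $\rho$ has occurred at step $h$ in an earlier episode, assign the proposal to $(\nu,\rho)$. Otherwise sample the name from its correct conditional law. The probability that any proposal is rejected is at most $2H(K+1)^2/L\le0.01$. So, up to an event of that probability, the algorithm behaves like a public algorithm that generates uniform names for itself. This public algorithm does not depend on $i$.

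In $\cM_0$, a reward requires a shuffle, so $\E_{\mathbb Q_0}X\le n\zeta=0.1$. Lemmas~\ref{lem:indist} and~\ref{lem:expose} now give
\[
\E_{i,\tau}\E\big[V^{\hat\pi}\big]\le0.01+\frac1N\sum_{i=1}^N\E_{\mathbb Q_i}X\le0.01+0.1+\frac{4n(K+1)}N\le0.21.
\]
By \eqref{eq:vstar}, some $\cM_{i,\tau}$ has $\E[V^\star-V^{\hat\pi}]\ge0.64$. This proves (c).

Finally, to obtain two actions, replace every step by $\log_2W$ steps in which the action is entered one bit at a time. Append the bits entered so far to both the state and the latent state, and perform the original transition after the last bit. The encoder $\phi^i$, extended by these bits, remains a bisimulation. The number of latent states and the concentrability grow by a factor of at most $W$. The intermediate steps reveal no new information, so any algorithm for the new family can be simulated in the original one with the same number of episodes. \qed

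\section{Proofs of the Remaining Results}

\subsection{Proof of Proposition~\ref{prop:be}}

By the definition of bisimulation, the Bellman backup of a function in $\cF^\phi_{h+1}$ depends on $x$ only through $\phi_h(x)$. It takes values in $[0,1]$, because only the last step has a reward. This gives completeness, and realizability follows by backward induction from $Q^\star_{H+1}=0$.

Every Bellman residual is thus a function of $(\phi_h(x),a)$. In an $\epsilon$-independent sequence of points, each point has a residual that exceeds $\epsilon$ in absolute value there and is at most $\epsilon$ at all earlier points. So no value of $(\phi_h(x),a)$ occurs twice, and the sequence has length at most $|\cS||\cA|$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

Use the family of Theorem~\ref{thm:main}. For (i), take the classes $\cF^\phi$, $\phi\in\Phi$, and apply Proposition~\ref{prop:be}. Each has log covering number at most $H|\cS||\cA|\log(1+1/\epsilon)$ at scale $\epsilon$. For (ii), let $Q^\circ$ be the optimal action-value function of $\cM^\circ$, and take $\cF_h=\{Q_h^\circ(\phi_h(\cdot),\cdot):\phi\in\Phi\}$. This class is realizable, and $\log|\cF|\le Hm$. In both cases all the listed quantities are polynomial in $m$, while more than $2^m/(200m^9)$ episodes are needed. \qed

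\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $h$, and condition on the policy $\hat\pi_{h+1},\dots,\hat\pi_H$ already computed. Let $Q_h(x,a)$ be the expected remaining reward when $a$ is played at $x$ and this policy is followed afterwards. Let $V_h(x)=\sum_a\hat\pi_h(a\mid x)Q_h(x,a)$.

The definition of $\pi_h^t$ gives $\sum_e\omega_eg_e^t=0$, so the total weight remains $|\Phi||\cS||\cA|$. We have $|g_e^t|\le1$ and $\eta\le1/2$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, every expert $e$ satisfies
\[
\sum_{t=1}^Tg_e^t\le\iota/\eta+\eta T=2\sqrt{T\iota}.
\]
For $e=(\phi,s,a)$, the conditional mean of $g_e^t$ given the earlier episodes is
\[
\frac1{|\cA|}\,\E_{x\sim\mu_h}\Big[\one[\phi_h(x)=s]\Big(Q_h(x,a)-\sum_{a'}\pi_h^t(a'\mid x)Q_h(x,a')\Big)\Big].
\]
By the Azuma--Hoeffding inequality, the sum of these means exceeds $\sum_tg_e^t$ by more than $\sqrt{2T\iota}$ with probability at most $e^{-\iota}$. A union bound shows that, with probability at least $1-\delta$, for all $h,\phi,s,a$,
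\[
\E_{x\sim\mu_h}\big[\one[\phi_h(x)=s]\big(Q_h(x,a)-V_h(x)\big)\big]\le4|\cA|\sqrt{\iota/T}.
\]
Now let $\phi$ be backward sufficient for $\pi$. We have $w_h(s)\le C$ whenever $\mu_h(\phi_h^{-1}(s))>0$. Telescoping $V_h$ along a trajectory of $\pi$ gives
\begin{align*}
V^\pi-V^{\hat\pi}
&=\sum_{h=1}^H\E_{x\sim d_h^\pi}\big[Q_h(x,\pi_h(x))-V_h(x)\big]\\
&=\sum_{h=1}^H\sum_{s\in\cS}w_h(s)\,\E_{x\sim\mu_h}\big[\one[\phi_h(x)=s]\big(Q_h(x,\pi_h^\circ(s))-V_h(x)\big)\big]\\
&\le4H|\cS||\cA|C\sqrt{\iota/T}\le\epsilon.
\end{align*}
This completes the proof. \qed

\end{document}
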